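# How Much Memory Does It Take to Beat the Euler–Poisson–Darboux Ellipsoid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier and Li (2022) showed that the Jacobi polynomial iteration for gossip on a lattice averages uniformly over a growing ellipsoid, whose volume fixes the leading constant of the error. On the grid $\mathbb Z^d$, this ellipsoid fills a fraction of the reachable region that is exponentially small in $d$. We study how much memory is needed to do better, among linear, synchronous, translation-invariant iterations whose coefficients converge to a von Neumann stable limit. In this class, two registers per node cannot improve on the Jacobi constant on the grid. On any lattice, the constant allowed by the speed of communication can be reached if and only if the number of registers is at least the number of vertices of the convex hull of a neighbourhood, which is $2d$ on the grid. With $4\le m\le 2d$ registers and symmetric weights on the grid, the best improvement factor lies between $e^{m/50}$ and $\exp(\min\{Cm^2,3\sqrt{md}\})$. Without symmetry, an improvement exponential in $d$ still requires $m$ of order at least $d/\log^2 d$. The proofs attach to each iteration a hyperbolic polynomial of degree at most $m$ and bound the volume of the associated convex body.

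## 1. Introduction

In a gossip algorithm, the nodes of a network estimate the average of their values by exchanging messages with their neighbours. Repeated local averaging (Boyd et al., 2006) is slow on grids, because it spreads information over a distance of only $\sqrt n$ in $n$ rounds. The Jacobi polynomial iteration of Berthier et al. (2020) reaches a distance of order $n$ while storing two numbers per node.

Berthier and Li (2022) identified its scaling limit. Consider a symmetric aperiodic averaging filter on $\mathbb Z^d$ with nondegenerate covariance $Q$. The iterates $x_n$ started from a unit mass rescale to the fundamental solution of an Euler–Poisson–Darboux (EPD) equation, which is uniform on an ellipsoid. Their Corollary 1 states that

$$
\sum_{v\in\mathbb Z^d}x_n(v)^2\ \sim\ \frac{1}{(\det Q)^{1/2}\,|\mathbb B_d|}\,\frac1{n^d}, \tag{1}
$$

where $\mathbb B_d$ is the Euclidean unit ball.

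The exponent in (1) cannot be improved, but the constant leaves room. On the nearest-neighbour grid, the supremum of $(\det Q)^{1/2}|\mathbb B_d|$ over filters is

$$
J_d=d^{-d/2}\,|\mathbb B_d| .
$$

The nodes reachable in $n$ rounds fill $nK$, where $K$ is the unit $\ell^1$ ball. The ratio $|K|/J_d$ is $4/\pi$ for $d=2$ and $3\sqrt3/\pi$ for $d=3$, and it is asymptotic to $2^{-1/2}(2e/\pi)^{d/2}$. Berthier et al. (2020) use the exact average over the reachable nodes as a benchmark, noting that in general no cheap iteration computes it. We ask how much memory it takes to close this gap.

Earlier work on memory in gossip mostly concerns spectral gaps and orders of magnitude. Sarlette (2014) and Yi et al. (2021) study recursions built from one given Laplacian. They prove that one extra memory slot already gives the best worst-case exponential rate when only bounds on the spectrum are known. Lifted Markov chains (Diaconis et al., 2000; Jung et al., 2010) obtain the optimal order of the averaging time by enlarging the state. In particular, Li et al. (2010) keep one value per direction on the planar grid. These results do not address the constant in (1), and we know of no earlier lower bound on it that depends on the memory.

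**Contributions.** We consider linear, synchronous, translation-invariant iterations with $m$ real registers per node. The weights are arbitrary signed matrices and may distinguish between directions. They may depend on time, provided that they converge to a von Neumann stable limit, as the Jacobi weights do. Let $V_m$ be the supremum of the volumes that can replace $(\det Q)^{1/2}|\mathbb B_d|$ in (1) within this class. We prove three results.

1. On the grid, $V_1=0$ and $V_2=J_d$. The EPD ellipsoid is therefore optimal for the memory that it uses.
2. On any lattice, let $K$ be the convex hull of the neighbourhood of the origin. Then $V_m=|K|$ if and only if $m$ is at least the number of vertices of $K$.
3. On the grid, for $4\le m\le2d$, the corresponding quantity for symmetric weights satisfies
$$
\frac m{50}\ \le\ \log\frac{V_m^{\rm sym}}{J_d}\ \le\ \min\{Cm^2,\ 3\sqrt{md}\}.
$$
Without symmetry, $\log(V_m/J_d)\le 2m^{1/3}(d\log m)^{2/3}$.

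For symmetric weights, bounded memory thus improves (1) by a factor that is bounded independently of $d$. Memory proportional to $d$ is necessary and sufficient for an exponential improvement. We do not determine the exact order of $\log(V_m^{\rm sym}/J_d)$ between these regimes. Some restriction on the time dependence is needed in all three results; see Remarks 1 and 2.

**Structure of the paper.** Section 2 defines the class of iterations. Section 3 explains the mechanism informally and discusses related methods and open problems. Section 4 states the results. Appendix A collects the facts that we use about hyperbolic polynomials, and Appendices B–D contain the proofs.

**Notation.** We write $\mathbf 1_v$ and $\mathbf 1_F$ for the indicators of a point and of a set. The vectors $e_1,\dots,e_d$ form the standard basis, and $\mathbf e=(1,\dots,1)$. A compact convex set $L$ has volume $|L|$, support function $h_L$ and polar $L^\circ$. The spectral radius is $\rho$, and $\|\cdot\|$ is the Euclidean or operator norm.

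## 2. Setting

**Lattices.** Let $S\subset\mathbb Z^d$ be a finite generating set with $0\in S=-S$. In one round, node $v$ can read the nodes of $v+S$. Put $K=\operatorname{conv}S$. The *grid* is the case $S=\{0,\pm e_1,\dots,\pm e_d\}$, where $h_K=\|\cdot\|_\infty$ and $|K|=2^d/d!$.

For a finitely supported function $f$ on $\mathbb Z^d$, with scalar, vector or matrix values, define

$$
\tilde f(z)=\sum_v f(v)e^{\langle z,v\rangle},\qquad z\in\mathbb C^d .
$$

**Iterations with $m$ registers.** The state is a function $X_n:\mathbb Z^d\to\mathbb R^m$ that evolves by

$$
X_0=b\,\mathbf 1_0,\qquad X_{n+1}(v)=\sum_{s\in S}A_n(s)X_n(v-s).
$$

Here $b\in\mathbb R^m$, and the $A_n(s)$ are real $m\times m$ matrices. The output $x_n$ is the first coordinate of $X_n$. We call this an *$m$-register iteration* if the following conditions hold.

- **(A1)** $\sum_v x_n(v)=1$ for all $n$.
- **(A2)** $A_n(s)$ converges to a matrix $A(s)$ for each $s\in S$, at any rate.
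- **(A3)** $\rho(\tilde A(i\xi))\le1$ for all $\xi\in\mathbb R^d$.

Condition (A3) is the von Neumann condition. It says that the limiting rule does not amplify perturbations exponentially, and it allows Jordan blocks.

An iteration on the grid is *symmetric* if $A_n(s)=A_n(-s)$, so that each link carries the same weights in both directions. The matrices themselves need not be symmetric and need not commute.

The Jacobi iteration with a symmetric filter $\omega$ has the form

$$
x_{n+1}=a_n\,\omega*x_n+b_nx_n-c_nx_{n-1},\qquad (a_n,b_n,c_n)\to(2,0,1).
$$

It is a two-register iteration with state $(x_n,x_{n-1})$. Condition (A3) holds because the roots of $\lambda^2-2\tilde\omega(i\xi)\lambda+1$ have modulus one.

**Goal.** If the nodes start from independent values with a common mean and unit variance, the mean squared error at each node is $\|x_n\|^2=\sum_vx_n(v)^2$. We define the *effective volume* of an iteration as

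$$
\limsup_{n\to\infty}\frac1{n^d\|x_n\|^2}.
$$

Let $V_m$ be its supremum over $m$-register iterations, and $V_m^{\rm sym}$ its supremum over symmetric ones. Both are nondecreasing in $m$. An upper bound on $V_m$ is a lower bound on the error at all large times. In the iterations that we construct, the upper limit is a limit.

Since $x_n$ is supported in $nK$, condition (A1) and the Cauchy–Schwarz inequality give $V_m\le|K|$.

## 3. Heuristic Derivations and Discussions

The proofs do not rely on this section.

### 3.1. Registers and the order of the limiting equation

A recursion with $m$ registers can be reduced to a scalar recursion of order $m$ in time. If space and time are rescaled by the same factor, one expects a partial differential equation of order at most $m$. Stability should make it hyperbolic, with principal symbol

$$
p(t,\xi)=\prod_j\big(t-\lambda_j(\xi)\big),\qquad \lambda_j(\xi)\in\mathbb R .
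$$

Its solutions propagate inside the convex body $L$ with support function $\max_j\lambda_j$. Lower-order terms, such as the damping in the EPD equation, redistribute mass inside $L$ but cannot enlarge it.

When $p$ is quadratic, $L$ is an ellipsoid. When $L$ is a polytope, each vertex forces a linear factor of $p$. This explains the first two results. It also explains why the EPD equation fills the whole reachable region on the line, where $K$ has two vertices.

### 3.2. Related methods

Localizing an analytic function to obtain a hyperbolic polynomial is a technique of Atiyah et al. (1970), applied to generating functions by Baryshnikov and Pemantle (2011). Here it must be combined with a smoothing argument, because under (A2) a scaling limit need not exist. The iteration that attains $|K|$ implements the classical recurrence for lattice points in dilated polytopes (see Brion, 1988).

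The third result is a volume estimate for convex bodies of low degree inside the cross-polytope. Approximation by general polynomials is surveyed by Barvinok and Veomett (2008). X. Li (2026) shows that approximating the cross-polytope within a constant factor needs degree of order $d$, whereas logarithmic degree suffices for the cube. Our polynomial describes $L^\circ$, so it is on the side of the cube, and the obstruction comes from hyperbolicity.

The proof of the bound $3\sqrt{md}$ treats one coordinate at a time, as in the capacity method of Gurvits (2008). Its weight function is inspired by the barriers of Batson et al. (2012). The bound without symmetry follows the trace-exponential method of matrix concentration. See Song and Zhang (2022) for concentration inequalities in the hyperbolic setting.

### 3.3. Open problems

What is the order of $\log(V_m^{\rm sym}/J_d)$ when $1\ll m\ll d$? Does the bound $O(\sqrt{md})$ hold without symmetry? On the planar grid we obtain $V_1=0$, $V_2=\pi/2$ and $V_4=2$, which leaves the value of $V_3$ open.

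## 4. Rigorous Results

All statements concern iterations that satisfy (A1)–(A3).

### 4.1. Reduction to hyperbolic polynomials

We call a real homogeneous polynomial $p(t,\xi)$ on $\mathbb R\times\mathbb R^d$ *hyperbolic* if it is nonconstant, $p(1,0)=1$, and all roots $\lambda_j(\xi)$ of $p(\cdot,\xi)$ are real for real $\xi$. The largest root is then the support function of a compact convex set $L_p$ (Appendix A).

**Proposition 1.** *For every $m$-register iteration there is a hyperbolic polynomial $p$ of degree at most $m$ such that $L_p\subset K$ and the effective volume is at most $|L_p|$. For a symmetric iteration on the grid, $p$ is even in each $\xi_i$.*

### 4.2. Two registers, and the memory needed for ideal averaging

**Theorem 1 (Optimality of the EPD ellipsoid).** *On the grid, $V_1=0$ and $V_2=V_2^{\rm sym}=J_d$.*

**Theorem 2 (Exact memory threshold).** *For any $S$, let $N$ be the number of vertices of $K$.*

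1. *If $m<N$, then $V_m<|K|$.*
2. *There are an $N$-register iteration and an integer $n_0$ such that, for every $n\ge0$, the output $x_{n_0+n}$ is the uniform distribution on $nK\cap\mathbb Z^d$. In particular, $V_N=|K|$.*

The threshold is $2d$ on the grid, $6$ on the triangular lattice, and $2^d$ for $S=\{-1,0,1\}^d$.

### 4.3. Intermediate memory on the grid

**Theorem 3.** *There is an absolute constant $C$ such that, on the grid and for $4\le m\le2d$,*

$$
\frac m{50}\ \le\ \log\frac{V^{\rm sym}_m}{J_d}\ \le\ \min\{Cm^2,\ 3\sqrt{md}\},
\qquad
\log\frac{V_m}{J_d}\ \le\ 2\,m^{1/3}(d\log m)^{2/3}.
$$

The bound $3\sqrt{md}$ comes from the following geometric inequality.

**Proposition 2.** *Let $p$ be hyperbolic, of degree at most $m$, and even in each $\xi_i$. If $L_p$ lies in the unit $\ell^1$ ball, then $|L_p|\le e^{3\sqrt{md}}J_d$.*

**Remark 1 (Switching rules).** Theorem 3 does not extend to schedules that switch rules according to a known final time $n$. Suppose that $k$ divides $d$. Split the coordinates into groups of size $k$, and run the iteration of Theorem 2 on each group for $nk/d$ rounds. This uses $2k$ registers and averages over a product of $\ell^1$ balls of rescaled volume $(2k/d)^d(k!)^{-d/k}$. For a large fixed $k$, this exceeds $J_d$ exponentially, since $2k/(k!)^{1/k}\to2e>\sqrt{2\pi e}$.

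**Remark 2 (Unrestricted time dependence).** If the final time is known and arbitrary unstable steps are allowed, the lower bounds on the error in Theorems 1 and 2 fail too. On the planar grid, regard two real registers as one complex register. Apply the filters

$$
\mathbf 1_{e_1}-a\mathbf 1_{e_2}-a\mathbf 1_{-e_2}+a^2\mathbf 1_{-e_1},
$$

where $a$ runs over the $(n+1)$-th roots of unity other than $1$. Their generating functions are $w_1^{-1}(w_1w_2-a)(w_1/w_2-a)$. Their convolution is therefore the indicator of $(n+1)^2$ points of the same parity. One more round gives the uniform distribution on $2(n+1)^2\sim|K|n^2$ points.

## Appendix A. Hyperbolic Polynomials

Let $p$ be hyperbolic of degree $\mu$. Put $h=\max_j\lambda_j$ and $\Gamma=\{(t,\xi):t>h(\xi)\}$. We use three published results.

**(H1)** (Gårding, 1959.) The function $h$ is convex and positively homogeneous, so it is a support function. Moreover, $p(u+iu')\neq0$ for $u\in\Gamma$ and $u'\in\mathbb R^{1+d}$.

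**(H2)** (Helton and Vinnikov, 2007; Lewis et al., 2005.) For $u\in\Gamma$ and $u',u''\in\mathbb R^{1+d}$, there are real symmetric $\mu\times\mu$ matrices $B,H$ such that

$$
p(xu+yu'+zu'')=p(u)\det(xI+yB+zH).
$$

If $u'\in\overline\Gamma$, then $B\succeq0$, because $xu+u'\in\Gamma$ for all $x>0$.

**(H3)** (Stahl, 2013.) For real symmetric $B,H$, there is a positive measure $\nu$ on $[-\|H\|,\|H\|]$ such that $\operatorname{tr}e^{B+xH}=\int e^{xy}\,d\nu(y)$ for all real $x$.

## Appendix B. Proof of Proposition 1

**A bound at complex frequencies.** By (A3) and Schur triangularization, $\|\tilde A(i\xi)^n\|=O(n^{m-1})$ uniformly in real $\xi$. By Fourier inversion, the coefficients of the $n$-fold convolution of $A$ obey the same bound. They are supported on the $O(n^d)$ points of $nK\cap\mathbb Z^d$. Hence $\|\tilde A(z)^n\|\le O(n^{d+m-1})\,e^{nh_K(\operatorname{Re}z)}$. Taking $n$-th roots gives

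$$
\rho(\tilde A(z))\le e^{h_K(\operatorname{Re}z)},\qquad z\in\mathbb C^d. \tag{2}
$$

**Construction of $p$.** The matrix $\tilde A(0)$ has an eigenvalue of modulus one, since otherwise (A2) would give $\tilde x_n(0)\to0$, contrary to (A1). For each such eigenvalue $\zeta$, of algebraic multiplicity $\mu_\zeta$, put

$$
D_\zeta(\tau,z)=\det\big(\zeta e^\tau I-\tilde A(z)\big).
$$

Let $p_\zeta$ be the nonzero homogeneous term of lowest degree in its Taylor series at the origin. Then

$$
\varepsilon^{-\deg p_\zeta}D_\zeta(\varepsilon\tau,\varepsilon z)\longrightarrow p_\zeta(\tau,z)
$$

locally uniformly as $\varepsilon\downarrow0$.

By (2), $D_\zeta$ has no zero in the open convex cone $\{\operatorname{Re}\tau>h_K(\operatorname{Re}z)\}$. By Hurwitz's theorem, neither does $p_\zeta$. In particular $p_\zeta(1,0)\ne0$. So $\deg p_\zeta$ is the order of vanishing of $D_\zeta(\cdot,0)$ at $0$, which is $\mu_\zeta$. Set

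$$
p=\prod_\zeta \frac{p_\zeta}{p_\zeta(1,0)},\qquad \deg p\le m .
$$

Suppose that $p(\lambda,\xi)=0$ with $\xi$ real. By homogeneity $p(\pm i\lambda,\pm i\xi)=0$, so $\operatorname{Re}(\pm i\lambda)\le0$ and $\lambda$ is real. Also $\lambda\le h_K(\xi)$. Thus $p$ is real and hyperbolic, and $L_p\subset K$. In the symmetric case, $D_\zeta$ is even in each $z_i$, and so is $p$.

By Rouché's theorem, the $\mu_\zeta$ eigenvalues of $\tilde A(\varepsilon z)$ near $\zeta$ have the form $\zeta e^{\varepsilon(\tau+o(1))}$, where $\tau$ runs over the roots of $p_\zeta(\cdot,z)$. The eigenvalues not near any such $\zeta$ stay in a disc of radius less than one. Therefore, locally uniformly in $z$,

$$
\lim_{\varepsilon\downarrow0}\frac{\log\rho(\tilde A(\varepsilon z))}{\varepsilon}
=\max\{\operatorname{Re}\tau:p(\tau,z)=0\}\le h(\operatorname{Re}z). \tag{3}
$$

The inequality follows from (H1), and it is an equality for real $z$.

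**Smoothing.** Let $\kappa$ be the probability distribution on $\{-1,0,1\}^d$ with $\tilde\kappa(z)=\prod_i\cosh^2(z_i/2)$. Since $|\cosh((a+ib)/2)|^2=(\cosh a+\cos b)/2$, we have

$$
|\tilde\kappa(\varepsilon\eta+i\xi)|\le \exp\big(\varepsilon^2-\|\xi\|^2/10\big)
$$

for $\|\eta\|=1$, $0<\varepsilon\le1$ and $\xi\in[-\pi,\pi]^d$.

Fix $\gamma\in(0,1)$ and a finite set $\mathcal E$ of unit vectors that contains all $\pm e_i$. Choose $R$ such that $\gamma R^2/10\ge h_K(\eta)-h(\eta)$ for all $\eta\in\mathcal E$. For a positive integer $\ell$, put $\varepsilon=\gamma/\ell$ and $T=\tilde\kappa^{\ell}\tilde A$. If $\ell$ is large enough, then

$$
\rho\big(T(\varepsilon\eta+i\xi)\big)\le e^{\varepsilon(h(\eta)+2\gamma)},
\qquad \eta\in\mathcal E,\ \ \xi\in[-\pi,\pi]^d. \tag{4}
$$

Indeed, $|\tilde\kappa|^\ell\le\exp\big(\gamma\varepsilon-\gamma\|\xi\|^2/(10\varepsilon)\big)$. For $\|\xi\|\le R\varepsilon$, combine this with (3). For $\|\xi\|>R\varepsilon$, combine it with (2) and the choice of $R$.

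Fix such an $\ell$ and let $y_n=\kappa^{*\ell n}*x_n$. Then $y_n$ has total mass one, its support has $O(n^d)$ points, and $\|y_n\|\le\|x_n\|$.

**Localization of the mass.** Fix $\eta\in\mathcal E$ and let $Z=\varepsilon\eta+i[-\pi,\pi]^d$. By (4) and Schur triangularization, there is an integer $q$ with

$$
\sup_Z\|T^q\|<e^{q\varepsilon(h(\eta)+3\gamma)}.
$$

By (A2), the same bound holds for every product of $q$ consecutive matrices $\tilde\kappa^\ell\tilde A_j$ with large indices. Hence $\sup_Z|\tilde y_n|=O(e^{n\varepsilon(h(\eta)+3\gamma)})$. Fourier inversion on $Z$ gives, uniformly in $v$,

$$
|y_n(v)|\le O(1)\,\exp\Big(\varepsilon\big[n(h(\eta)+3\gamma)-\langle\eta,v\rangle\big]\Big).
$$

Let

$$
P=\{y\in\mathbb R^d:\langle\eta,y\rangle\le h(\eta)+4\gamma\ \text{ for all }\eta\in\mathcal E\}.
$$

The sum of $|y_n|$ outside $nP$ is $O(n^de^{-n\varepsilon\gamma})$. By the Cauchy–Schwarz inequality,

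$$
1-o(1)\le\#(nP\cap\mathbb Z^d)\,\|y_n\|^2\le(|P|+o(1))\,n^d\|x_n\|^2 .
$$

So the effective volume is at most $|P|$. Finally, $|P|\to|L_p|$ as $\gamma\to0$ and $\mathcal E$ increases to a dense subset of the sphere. ∎

## Appendix C. Proofs of Theorems 1 and 2

### C.1. Proof of Theorem 1

Apply Proposition 1. If $\deg p=1$, then $L_p$ is a point, which gives $V_1=0$. If $\deg p=2$, then

$$
p(t,\xi)=(t-\langle c,\xi\rangle)^2-\langle\xi,Q\xi\rangle
$$

for some $c\in\mathbb R^d$ and $Q\succeq0$. In this case $L_p=c+Q^{1/2}\mathbb B_d$.

For every $\mathbf s\in\{\pm1\}^d$, we have $2\langle \mathbf s,Q\mathbf s\rangle^{1/2}=h(\mathbf s)+h(-\mathbf s)\le2$. Averaging $\langle \mathbf s,Q\mathbf s\rangle\le1$ over $\mathbf s$ gives $\operatorname{tr}Q\le1$. Hence $\det Q\le d^{-d}$ and $|L_p|\le J_d$.

Conversely, for $0<\delta<1$, the filter

$$
\omega=\delta\mathbf 1_0+\frac{1-\delta}{2d}\sum_i(\mathbf 1_{e_i}+\mathbf 1_{-e_i}) \tag{5}
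$$

is symmetric and aperiodic. By (1), its Jacobi iteration has effective volume $(1-\delta)^{d/2}J_d$. Let $\delta\to0$. ∎

### C.2. Proof of Theorem 2

**Fewer than $N$ registers.** The hyperbolic polynomials of a given degree with $h\le h_K$ form a compact set. Indeed, their roots satisfy $|\lambda_j(\xi)|\le h_K(\xi)$, which bounds the coefficients, and the conditions are closed by continuity of roots. The map $p\mapsto L_p$ is continuous for the Hausdorff distance. Hence $|L_p|$ attains a maximum over such polynomials of degree at most $m$.

If this maximum is $|K|$, then $L_p=K$ for a maximizer $p$. For each vertex $v$ of $K$, we then have $h(\xi)=\langle v,\xi\rangle$ on a nonempty open set. So $p(\langle v,\xi\rangle,\xi)$ vanishes identically, and $t-\langle v,\xi\rangle$ divides $p$. These $N$ factors are distinct, so $m\ge N$. Proposition 1 now gives $V_m<|K|$ for $m<N$.

**A recurrence of order $N$.** Let $v_1,\dots,v_N$ be the vertices of $K$. For $n\ge0$, define

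$$
Y_n^{(1)}=\mathbf 1_{nK\cap\mathbb Z^d},\qquad
Y_n^{(a+1)}=Y_{n+1}^{(a)}-\mathbf 1_{v_a}*Y_n^{(a)}\quad(1\le a\le N).
$$

We recall why $Y_n^{(N+1)}=0$ for all $n\ge0$.

Let $F$ be a lattice simplex with $k\ge1$ vertices. Tile the cone over $F\times\{1\}$ by translates of its half-open fundamental parallelepiped. This shows that

$$
\prod_{v\text{ vertex of }F}(1-tw^v)\ \sum_{n\ge0}t^n\sum_{u\in nF\cap\mathbb Z^d}w^u
$$

is a polynomial in $t$ of degree less than $k$.

Triangulate $K$ without adding vertices. Inclusion–exclusion gives $\mathbf 1_K=\sum_Fc_F\mathbf 1_F$, summed over nonempty closed simplices. Taking Euler characteristics shows that $\sum_Fc_F=1$, so the dilated identity holds for $n=0$ as well as for $n\ge1$. Consequently,

$$
\prod_{a=1}^N(1-tw^{v_a})\ \sum_{n\ge0}t^n\sum_{u\in nK\cap\mathbb Z^d}w^u
$$

has degree less than $N$ in $t$. Its coefficient of $t^{n+N}$ is the generating function of $Y_n^{(N+1)}$, which therefore vanishes.

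**The iteration.** The functions $Y_0^{(a)}$ are finitely supported, and $Y_0^{(1)}=\mathbf 1_0$. Start with $\mathbf 1_0$ in the first register and zero in the others. Translate the first register, one step of $S$ per round, along a closed walk through the supports of all the $Y_0^{(a)}$. On the way, add suitable multiples of it to the other registers. After finitely many rounds, say $n_0$, register $a$ holds $Y_0^{(a)}$. Condition (A1) holds throughout this stage.

From then on, apply

$$
Y_{n+1}^{(a)}=\mathbf 1_{v_a}*Y_n^{(a)}+Y_n^{(a+1)}\qquad(1\le a\le N),
$$

with the whole update multiplied by $k_n/k_{n+1}$, where $k_n=\#(nK\cap\mathbb Z^d)$. The output at time $n_0+n$ is $Y_n^{(1)}/k_n$. Since $k_n/k_{n+1}\to1$, condition (A2) holds. The limit $\tilde A(i\xi)$ is triangular with diagonal entries $e^{i\langle\xi,v_a\rangle}$, so (A3) holds too. ∎

## Appendix D. Proof of Theorem 3

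In Sections D.2–D.4 we write $L=L_p$, so that $h=h_L\le\|\cdot\|_\infty$. By Proposition 1, it suffices there to bound $|L|$.

### D.1. Gaining a constant factor per register

Let $k=\lfloor m/2\rfloor-1$, so that $m/5\le k\le d-1$. Let $x_n$ be the Jacobi iteration on $\mathbb Z^{d-k}$ with the filter (5) in that dimension. We view $\mathbb Z^j$ as a coordinate sublattice of $\mathbb Z^d$. Define

$$
y_n^{(d-k)}=(n+1)^{d-k}x_n,\qquad
y_n^{(j+1)}(v,l)=y^{(j)}_{n-|l|}(v)\quad(v\in\mathbb Z^j,\ l\in\mathbb Z),
$$

with the convention that $y_n^{(j)}=0$ for $n<0$. Checking the cases $l\ne0$ and $l=0$ separately gives

$$
y_{n+1}^{(j+1)}=(\mathbf 1_{e_{j+1}}+\mathbf 1_{-e_{j+1}})*y_n^{(j+1)}-y_{n-1}^{(j+1)}+y_{n+1}^{(j)}-y_{n-1}^{(j)} .
$$

Store $(y_n^{(j)},y_{n-1}^{(j)})$ for $d-k\le j\le d$, which takes $2k+2\le m$ registers. Substituting recursively for $y_{n+1}^{(j)}$ gives a symmetric one-round update. Its limit is block triangular. The diagonal blocks have characteristic polynomials $\lambda^2-2c\lambda+1$, where $c$ is $\tilde\omega(i\xi)$ or some $\cos\xi_j$. Hence (A3) holds.

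Suppose that $y_n^{(j)}$ has mass asymptotic to $an^j$ and squared norm asymptotic to $bn^j$. Summing over $l$ gives the same statement at level $j+1$, with both $a$ and $b$ multiplied by $2/(j+1)$. At the first level, (1) gives $a^2/b=(1-\delta)^{(d-k)/2}J_{d-k}$.

Divide all registers by the mass of $y_n^{(d)}$, and use $y_n^{(d)}$ as the output. This ensures (A1) and leaves the limiting rule unchanged. The effective volume is the value of $a^2/b$ at level $d$. Letting $\delta\to0$, we get

$$
\frac{V_m^{\rm sym}}{J_d}\ \ge\ \prod_{j=d-k}^{d-1}\frac{2J_j}{(j+1)J_{j+1}} .
$$

Since $\cos\theta\le e^{-\theta^2/2}$ on $[-\pi/2,\pi/2]$,

$$
\frac{|\mathbb B_{j+1}|}{|\mathbb B_j|}=\int_{-\pi/2}^{\pi/2}\cos^{j+1}\theta\,d\theta\le\sqrt{\frac{2\pi}{j+1}} .
$$

Each factor of the product is therefore at least $2(1+1/j)^{j/2}/\sqrt{2\pi}\ge2/\sqrt\pi>e^{1/10}$. The product is at least $e^{m/50}$. ∎

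### D.2. The bound $3\sqrt{md}$: proof of Proposition 2

We bound $|L^\circ|$ from below by integrating one coordinate at a time.

**Lemma 1.** *Let $p$ be hyperbolic, $u\in\Gamma$, $u'\in\overline\Gamma$ and $u''\in\mathbb R^{1+d}$. Suppose that*

$$
f(x)=p(u+xu''),\qquad g(x)=p(u+u'+xu'')
$$

*are even functions. Let $\varepsilon>0$ satisfy $u+(1+\varepsilon)u''\in\Gamma$, and put $\alpha=3/(4\varepsilon)$. Then*

$$
\int_{\{x\,:\,u+xu''\in\Gamma\}}\Big(\frac{f(x)}{g(x)}\Big)^\alpha dx\ \ge\ \sqrt{2\pi e}\,\Big(\frac{f(1+\varepsilon)}{g(1)}\Big)^\alpha .
$$

*Proof.* By (H2),

$$
f(x)=f(0)\det(I+xH),\qquad g(x)=g(0)\det(I+xH'),
$$

where $H'=(I+B)^{-1/2}H(I+B)^{-1/2}$ and $B\succeq0$. Each singular value of $H'$ is at most the corresponding singular value of $H$. Since $f$ and $g$ are even, the nonzero eigenvalues of both matrices come in opposite pairs. Hence

$$
f(x)=f(0)\prod_j(1-a_jx^2),\qquad g(x)=g(0)\prod_j(1-a_j'x^2),\qquad 0\le a_j'\le a_j\le a_1 .
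$$

The domain of integration is $\{x:a_1x^2<1\}$, and $a_1(1+\varepsilon)^2<1$. On this domain,

$$
\psi(x):=\log\frac{f(0)g(x)}{g(0)f(x)}=\sum_j\int_{a_j'}^{a_j}\frac{x^2}{1-ax^2}\,da .
$$

Let $G$ be a standard Gaussian variable and put $X=G/\sqrt{1+a_1G^2}$. For $0\le a\le a_1$, we have

$$
\frac{X^2}{1-aX^2}\le\frac{X^2}{1-a_1X^2}=G^2 .
$$

Therefore $\mathbb E\psi(X)\le\sum_j(a_j-a_j')\le\psi(1)$. The differential entropy of $X$ is

$$
\log\sqrt{2\pi e}-\tfrac32\,\mathbb E\log(1+a_1G^2)\ \ge\ \log\sqrt{2\pi e}-\tfrac32a_1 .
$$

By Jensen's inequality, $\log\int w$ is at least the entropy of $X$ plus $\mathbb E\log w(X)$, for any positive function $w$ on the domain. Thus

$$
\log\int(f/g)^\alpha\ \ge\ \log\sqrt{2\pi e}-\tfrac32a_1+\alpha\log\frac{f(1)}{g(1)} .
$$

Finally,

$$
\log\frac{f(1)}{f(1+\varepsilon)}\ \ge\ \log\frac{1-a_1}{1-a_1(1+\varepsilon)^2}\ \ge\ 2\varepsilon a_1 .
$$

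Since $2\varepsilon\alpha=3/2$, this compensates the entropy loss. ∎

We now prove the proposition. We may assume that $|L|>0$. Put $\varepsilon=\sqrt{m/d}$ and $\alpha=3/(4\varepsilon)$. For $0\le k\le d$ and $\xi\in\mathbb R^k$, define two points of $\mathbb R\times\mathbb R^d$:

$$
u_k(\xi)=(1+2\varepsilon;\ \xi,\,1+\varepsilon,\dots,1+\varepsilon),\qquad
\bar u_k(\xi)=(1+3\varepsilon;\ \xi,\,1,\dots,1).
$$

The difference $\bar u_k-u_k=\varepsilon(1;0,\dots,0,-1,\dots,-1)$ lies in $\overline\Gamma$, because $h\le\|\cdot\|_\infty$. Set

$$
w_k(\xi)=\Big(\frac{p(u_k(\xi))}{p(\bar u_k(\xi))}\Big)^\alpha\quad\text{if }u_k(\xi)\in\Gamma,
\qquad w_k(\xi)=0\quad\text{otherwise.}
$$

We claim that, for $1\le k\le d$ and $\xi\in\mathbb R^{k-1}$,

$$
\int_{\mathbb R}w_k(\xi,x)\,dx\ \ge\ \sqrt{2\pi e}\ w_{k-1}(\xi). \tag{6}
$$

If the right side is nonzero, then $u_k(\xi,1+\varepsilon)=u_{k-1}(\xi)$ lies in $\Gamma$. By evenness and convexity, so does $u_k(\xi,0)$. Apply Lemma 1 with $u=u_k(\xi,0)$, $u'=\bar u_k-u_k$ and $u''=(0;e_k)$. Since $\bar u_k(\xi,1)=\bar u_{k-1}(\xi)$, this gives (6).

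At one end, $w_d\le1$, and $w_d$ vanishes outside $(1+2\varepsilon)L^\circ$. At the other end, put $\gamma_j=1-\lambda_j(\mathbf e)\ge0$. Then

$$
w_0=\prod_j\Big(\frac{\varepsilon+(1+\varepsilon)\gamma_j}{3\varepsilon+\gamma_j}\Big)^\alpha\ \ge\ 3^{-\alpha m}\ \ge\ e^{-m/\varepsilon}.
$$

Iterating (6) yields

$$
|L^\circ|\ \ge\ (2\pi e)^{d/2}e^{-2\varepsilon d-m/\varepsilon}=(2\pi e)^{d/2}e^{-3\sqrt{md}} .
$$

Integrating the standard Gaussian density over $\sqrt d\,\mathbb B_d$ shows that $d^{d/2}|\mathbb B_d|\le(2\pi e)^{d/2}$. Since $L=-L$, the Blaschke–Santaló inequality $|L|\,|L^\circ|\le|\mathbb B_d|^2$ applies. It gives $|L|\le e^{3\sqrt{md}}J_d$. ∎

### D.3. The bound $Cm^2$

Here $C$ denotes an absolute constant that may change from line to line. Products, quotients and squares of vectors are taken coordinatewise.

**The rule depends on few quadratic forms.** For a symmetric iteration,

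$$
\tilde A(z)=\tilde A(0)+2\sum_iA(e_i)(\cosh z_i-1).
$$

Let $U\subset\mathbb R^d$ be spanned by $\mathbf e$ and the $m^2$ vectors $(A(e_i)_{ab})_{1\le i\le d}$. Let $r=\dim U\le m^2+1$, and let $\Pi$ be the orthogonal projection onto $U$. We claim that

$$
\Pi\eta^2=\mathbf e\quad\Longrightarrow\quad h(\eta)\le1. \tag{7}
$$

To see this, define $z_i\ge0$ by $\cosh(\varepsilon z_i)-1=\eta_i^2(\cosh\varepsilon-1)$. Since $\eta^2-\mathbf e\perp U$, we have $\tilde A(\varepsilon z)=\tilde A(\varepsilon\mathbf e)$. Moreover $z_i\to|\eta_i|$ as $\varepsilon\to0$. By (3) and evenness, $h(\eta)=h(\mathbf e)\le1$.

**A change of variables.** Fix $0<\varepsilon<1$ and put

$$
U_+=U\cap(0,\infty)^d,\qquad O=\{w\in U:\|w-\mathbf e\|<\varepsilon\},\qquad\theta=\frac{1+\varepsilon}{1-\varepsilon}.
$$

Let $w\in O$, and let $y\in L$ have no zero coordinate. The function $\sum_i(y_i^2/\sigma_i+w_i\sigma_i)$ attains its minimum over $\sigma\in U_+$. At the minimizer, $\eta=y/\sigma$ satisfies $\Pi\eta^2=w$, and the minimum equals $2\langle w,\sigma\rangle=2\langle y,\eta\rangle$.

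For $w=\mathbf e$, the minimum is at most $2$ by (7). For any $w\in O$, it is therefore at most $2(1+\varepsilon)$, which gives $\langle\mathbf e,\sigma\rangle\le\theta$. Thus the image of

$$
\{\sigma\in U_+:\langle\mathbf e,\sigma\rangle\le\theta\}\times\{\eta\in\mathbb R^d:\Pi\eta^2\in O\}
$$

under the map $(\sigma,\eta)\mapsto(\sigma\eta,\Pi\eta^2)$ contains almost all of $L\times O$.

Let the columns of the $d\times r$ matrix $R$ form an orthonormal basis of $U$. For $T\subset\{1,\dots,d\}$, let $R_T$ consist of the rows indexed by $T$, and put $\Delta_T=\det(R_T^\top R_T)\in[0,1]$. By the Schur complement and Cauchy–Binet formulas, the absolute Jacobian of our map is

$$
2^r\det\big(R^\top\operatorname{diag}(\eta^2/\sigma)R\big)\prod_i\sigma_i
=2^r\sum_{|I|=r}\Delta_I\prod_{i\in I}\eta_i^2\prod_{i\notin I}\sigma_i .
$$

Write $|O|$ for the $r$-dimensional volume of $O$. The area formula gives

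$$
|L|\,|O|\le2^r\sum_{|I|=r}\Delta_I\,\mathcal S_I\,\mathcal H_I, \tag{8}
$$

where

$$
\mathcal S_I=\int_{\sigma\in U_+,\ \langle\mathbf e,\sigma\rangle\le\theta}\ \prod_{i\notin I}\sigma_i\,d\sigma,
\qquad
\mathcal H_I=\int_{\Pi\eta^2\in O}\ \prod_{i\in I}\eta_i^2\,d\eta .
$$

**The integral in $\sigma$.** By homogeneity,

$$
\mathcal S_I=\frac{\theta^de^{-d}}{d!}\int_{U_+}\prod_{i\notin I}\sigma_ie^{1-\sigma_i}\prod_{i\in I}e^{1-\sigma_i}\,d\sigma .
$$

Put $\phi(x)=\exp(-\min\{x^2,|x|\}/4)$. For $x>-1$, we have $(1+x)e^{-x}\le\phi(x)$ and $e^{-x}\le e^2\phi(x)$. Substituting $\sigma=\mathbf e+x$, the last integral is at most $e^{2r}\int_U\prod_i\phi(x_i)\,dx$.

Let $c_i=\|\Pi e_i\|^2\in(0,1]$ and $q_i=\Pi e_i/\sqrt{c_i}$. Then $\sum_ic_iq_iq_i^\top$ is the identity on $U$, and $\sum_ic_i=r$. Since $c_i\le1$, we have $\phi(x_i)\le\phi(\langle q_i,x\rangle)^{c_i}$ for $x\in U$. The geometric Brascamp–Lieb inequality (Ball, 1989) states that

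$$
\int_U\prod_i\phi(\langle q_i,x\rangle)^{c_i}\,dx\le\Big(\int_{\mathbb R}\phi\Big)^r .
$$

Hence

$$
\mathcal S_I\le C^r\theta^de^{-d}/d!\,. \tag{9}
$$

**The integral in $\eta$.** If $\Pi\eta^2\in O$, then $\|\eta\|^2=\langle\mathbf e,\Pi\eta^2\rangle\le(1+\varepsilon)d$. Inserting the Gaussian density gives

$$
\mathcal H_I\le(2\pi)^{d/2}e^{(1+\varepsilon)d/2}\ \mathbb P(\Pi Z^I\in O). \tag{10}
$$

Here $Z^I$ has independent coordinates, with law $\chi_3^2$ on $I$ and law $\chi_1^2$ elsewhere.

We use the following theorem of Rudelson and Vershynin (2015). If a random vector has independent coordinates with densities bounded by $M$, then its orthogonal projection onto any $r$-dimensional subspace has density at most $(CM)^r$.

Assume that $\Delta_I>0$. Let $T$ consist of $I$ and the indices $i\notin I$ for which $Z_i^I$ exceeds its median. Each $T\supset I$ has probability $2^{r-d}$. Condition on $T$ and on the coordinates outside $T$. The remaining coordinates are independent, with densities bounded by an absolute constant. By the theorem and the polar decomposition of $R_T$, the conditional density of $R^\top Z^I$ is at most $C^r\Delta_T^{-1/2}$.

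By Cauchy–Binet, $\sum_{I\subset T,\,|I|=r}\Delta_I=\Delta_T$. Therefore

$$
\sum_{|I|=r}\Delta_I\,\mathbb P(\Pi Z^I\in O)\ \le\ C^r|O|\,2^{r-d}\sum_T\Delta_T^{1/2}\ \le\ (2C)^r|O| . \tag{11}
$$

Combine (8)–(11), divide by $|O|$ and let $\varepsilon\to0$. This gives $|L|\le C^r(2\pi/e)^{d/2}/d!$. By Stirling's formula, $d!\,J_d\sim\sqrt2\,(2\pi/e)^{d/2}$. Hence $|L|\le C^rJ_d$ with $r\le m^2+1$. ∎

### D.4. The bound without symmetry

Let $\mathbf s$ be uniform on $\{\pm1\}^d$, so that $|\lambda_j(\mathbf s)|\le1$ for all $j$. Put $\delta_i=\max_j|\lambda_j(e_i)|$. By Newton's identities, $\sum_j\lambda_j(\xi)^2$ is a quadratic form in $\xi$. Therefore

$$
\sum_i\delta_i^2\le\sum_{i,j}\lambda_j(e_i)^2=\mathbb E\sum_j\lambda_j(\mathbf s)^2\le m .
$$

Fix $\beta>0$ and let $F(\xi)=\sum_je^{\beta\lambda_j(\xi)}$. By (H2) with $u=(1,0)$, followed by (H3), for every $\xi$ and $i$ we can write

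$$
F(\xi+xe_i)=\int e^{xy}\,d\nu(y),
$$

where $\nu$ is a positive measure on $[-\beta\delta_i,\beta\delta_i]$.

Let $G$ be a standard Gaussian vector, and let $D$ be the diagonal matrix with entries $D_i=(1+\beta^2\delta_i^2)^{-1/2}$. Integrating $\tanh y\ge y/(1+y^2)$, valid for $y\ge0$, gives $\log\cosh y\ge y^2/(2+2y^2)$. Hence

$$
\mathbb Ee^{yD_iG_i}\le\mathbb Ee^{y\mathbf s_i}\qquad\text{for }|y|\le\beta\delta_i .
$$

Replacing the coordinates one at a time, we obtain

$$
e^{\beta\,\mathbb Eh(DG)}\le\mathbb EF(DG)\le\mathbb EF(\mathbf s)\le me^\beta .
$$

So $\mathbb Eh(DG)\le1+(\log m)/\beta$.

Urysohn's inequality for the body $DL$ states that $|DL|\le|\mathbb B_d|\big(\mathbb Eh(DG)/\mathbb E\|G\|\big)^d$. We have $\mathbb E\|G\|\ge d/\sqrt{d+1}$ and $\det D^{-1}\le e^{\beta^2m/2}$. It follows that

$$
\log\frac{|L|}{J_d}\le\frac12+\frac{\beta^2m}2+\frac{d\log m}\beta .
$$

With $\beta^3=(d\log m)/m$, the right side equals $\frac12+\frac32m^{1/3}(d\log m)^{2/3}$, which is at most $2m^{1/3}(d\log m)^{2/3}$. This completes the proof of Theorem 3. ∎
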